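# NEAR-BEST RANK-1 APPROXIMATION OF CUMULANT TENSORS IN SUBEXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofidis and Regalia showed that the symmetric higher-order power method improves its objective monotonically on the even-order cumulant tensor of a linear mixture whose source cumulants have one sign. The quality of the result depends on the initial vector. We show that, for every such tensor of fixed even order $N\ge4$ and every fixed $\varepsilon>0$, an initial vector attaining a fraction $1-\varepsilon$ of the global maximum can be computed deterministically, from the tensor alone, in $\exp(\tilde O(\min\{\sqrt M,K^{1/N}\}))$ arithmetic operations. Here $M$ is the dimension and $K$ the number of sources. The exponent is, up to logarithmic factors, the square root of the best one previously known. In particular, for fixed even $N$, the $2\to N$ norm of a matrix has an approximation scheme that is subexponential in the number of columns. The result follows from an additive error bound, valid for every real supersymmetric tensor, in terms of a norm that lies between its spectral norm and the spectral norms of its matrix unfoldings. The proof applies the polar form of a filtered Newton map to very noisy samples of the unknown optimum.

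**Key words.** supersymmetric tensors, rank-1 approximation, higher-order power method, cumulants, hypercontractive norms, subexponential algorithms

**AMS subject classifications.** 15A18, 15A69, 68W25, 90C26

## 1. Introduction

A real tensor $\mathcal T$ of order $N$ and dimension $M$ is *supersymmetric* if its entries do not depend on the order of their indices. Finding its best least-squares rank-1 approximation amounts to computing

$$\lambda=\max_{\|u\|=1}|g(u)|,\qquad g(u)=\sum_{i_1,\dots,i_N}\mathcal T_{i_1,\dots,i_N}u_{i_1}\cdots u_{i_N},$$

together with a maximizer. In blind source separation, $\mathcal T$ is a cumulant tensor of the observations and $g(u)$ is the cumulant of their projection on $u$. If $K$ independent sources are mixed by a matrix with columns $h_j$, then $g(u)=\sum_j\kappa_j(h_j^Tu)^N$, where the $\kappa_j$ are the source cumulants.

Kofidis and Regalia [13] singled out the case in which $N$ is even and the $\kappa_j$ have one sign. Then $g$ is convex or concave, and they proved that the symmetric higher-order power method (S-HOPM) never decreases $|g|$. To bring the method near the global optimum, they replaced the initialization by the higher-order singular value decomposition (HOSVD) [8] with one based on the square unfolding of a fourth-order tensor, and they bounded its initial value a priori. Their bounds can be far apart, and both initializations can miss the optimum by an unbounded factor (Example 1 below). This leaves the question of what it costs to initialize the method so that it is always nearly optimal.

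For these tensors, $\lambda^{1/N}$ is the $2\to N$ norm of the $K\times M$ matrix with rows $|\kappa_j|^{1/N}h_j^T$, and most later results are stated in that language. Barak et al. [4] showed that, under the exponential time hypothesis, no constant factor is achievable in polynomial time for $N=4$. Hopkins and Tiegel [10] approximate $\lambda$ within a factor $M^{(N-2)/4}$ in polynomial time, given the rows. They note that the only known constant-factor algorithm is exhaustive search, whose cost is exponential in $M$. The relaxations of Bhattiprolu et al. [7] give a factor $O((M/k)^{N/2-1})$ in time $M^{O(k)}$, so they too need $k$ of order $M$ to reach a constant.

In terms of $K$, a gap version of the problem was solved in [4] in time exponential in $K^{2/N}$. Jeronimo, Wu, and Xu [11] recently obtained a $(1+\varepsilon)$-approximation from a relaxation of degree $O(K^{2/N}/\varepsilon)$. Once $K\ge M^{N/2}$, this is no faster than exhaustive search. Running times $\exp(\tilde O(\sqrt M))$ are known for the best separable state problem [5, 12], but there the error is proportional to the spectral norm of an $M^2\times M^2$ matrix. The norm of the square unfolding of a cumulant tensor can exceed $\lambda$ by a factor of order $M$.

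We prove that relative error $\varepsilon$ can be achieved with

$$\exp\big(\tilde O(\min\{\sqrt M,\;K^{1/N}\})\big)$$

operations, for fixed even $N$ and fixed $\varepsilon$. Nothing is assumed about the mixing matrix, and neither it nor $K$ is given to the algorithm. Without any mixing model or sign condition, the same method maximizes the absolute kurtosis of a projection of any whitened random vector, up to an error $\varepsilon(1+\lambda)$, in $\exp(\tilde O(\sqrt M))$ operations.

The idea is as follows. Any vector $x$ of bounded length is the mean of a distribution on a fixed set of polynomial size. As in Maurey's empirical method [15], we can enumerate all samples of size $k$ from this set. For $k$ slightly above $\sqrt M$, the sample mean has an error of length about $\sqrt{M/k}$, far larger than $x$ itself. The covariance of this error, however, has Frobenius norm about $\sqrt M/k$, which is small. Cumulant tensors respond only to the second quantity, provided that they are applied to distinct samples. A Newton-type map evaluated in this way therefore behaves as if it had been started close to $x$.

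The main difficulty is that the Hessian at the optimum may be degenerate in any number of directions. We construct a map that leaves the noise in those directions and whose other errors are small relative to that noise. It returns either the optimum or a direction of small curvature. In the second case we perturb the objective, and a potential argument bounds the number of perturbations independently of $M$.

Section 2 collects the definitions. Section 3 states the problem and the main theorem, whose consequences are derived in section 4. The Newton-type map is constructed in section 5 and evaluated on samples in section 6. Section 7 gives the initialization and completes the proof. Section 8 discusses what remains open.

**1.1. Notation.** Vectors are lowercase, matrices uppercase, and tensors calligraphic. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a tensor. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros. We write $\circ$ for the outer product, $\otimes$ for the Kronecker product, and $\operatorname{Sym}$ for averaging over index permutations.

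Throughout, $N\ge3$ is fixed, $M\ge3$, and $C_N$ is a constant depending only on $N$. The notation $\tilde O$ hides a fixed power of $\log M$. An *operation* is an arithmetic operation, comparison, or square root on real numbers.

## 2. Basic definitions

**Definition 1** (multilinear transformation). *If $\mathcal S$ has order $q$ and $B_1,\dots,B_q$ are matrices with $M$ rows, then $\mathcal S[B_1,\dots,B_q]$ is the tensor with entries*

$$\sum_{i_1,\dots,i_q}\mathcal S_{i_1,\dots,i_q}(B_1)_{i_1j_1}\cdots(B_q)_{i_qj_q}.$$

*If $\mathcal S$ has order $q+1$, then $\mathcal S(a_1,\dots,a_q)$ denotes the vector $\mathcal S[I,a_1,\dots,a_q]$.*

**Definition 2** (the norm $\tau_R$). *For an integer $1\le R\le M$, let*

$$\|B\|_{(R)}=\Big(\sum_{i=1}^R\sigma_i(B)^4\Big)^{1/4},\qquad 
\tau_R(\mathcal S)=\sup_{B_1,\dots,B_q\ne0}\frac{\|\mathcal S[B_1,\dots,B_q]\|}{\|B_1\|_{(R)}\cdots\|B_q\|_{(R)}}.$$

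*The matrices $B_i$ may have any numbers of columns.*

The function $\|\cdot\|_{(R)}$ is a unitarily invariant norm. It is at least $\|\cdot\|_2$, equals the Euclidean norm on column vectors, and is the Schatten 4-norm when $R=M$. The following properties are immediate.

- (P1) $\tau_R$ is a norm, and $\tau_R(\operatorname{Sym}\mathcal S)\le\tau_R(\mathcal S)\le\|\mathcal S\|$.
- (P2) $\tau_R(\mathcal S\circ\mathcal S')\le\tau_R(\mathcal S)\tau_R(\mathcal S')$.
- (P3) Contracting one index with a vector $a$ multiplies $\tau_R$ by at most $\|a\|$. Also, $|\mathcal S[a_1,\dots,a_q]|\le\tau_R(\mathcal S)\prod_i\|a_i\|$.

We write a polynomial map or formal power series from $\mathbb R^M$ to $\mathbb R^M$ as $\sum_jA_j\xi^{\otimes j}$. The $M\times M^j$ matrices $A_j$ are made unique by requiring $A_j=A_j\Pi_j$, where $\Pi_j$ is the orthogonal projector onto the symmetric tensors.

**Definition 3** (polar form; see [16]). *Let $F$ be a polynomial map of degree at most $k$. Its polar form $\widehat F(y_1,\dots,y_k)$ is the unique map that is symmetric in its $k$ vector arguments, is affine in each, and satisfies $\widehat F(y,\dots,y)=F(y)$.*

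If $F(x+\xi)=\sum_jF_j\xi^{\otimes j}$ is the expansion at any point $x$, then uniqueness gives

$$\widehat F(y_1,\dots,y_k)=\sum_j\binom kj^{-1}\sum_{i_1<\dots<i_j}F_j\big((y_{i_1}-x)\otimes\cdots\otimes(y_{i_j}-x)\big).\tag{2.1}$$

We can thus compute $\widehat F$ with $x=0$ and analyze it with $x$ equal to an unknown optimum.

## 3. Problem statement

Let $\mathcal T\neq0$ be supersymmetric. For a unit vector $u$,

$$\min_c\|\mathcal T-c\,u^{\circ N}\|^2=\|\mathcal T\|^2-g(u)^2.$$

A vector with $|g(u)|\ge(1-\varepsilon)\lambda$ therefore gives a rank-1 approximation whose squared error is within $2\varepsilon\lambda^2$ of the best possible. Banach's theorem [3] states that

$$|\mathcal T[a_1,\dots,a_N]|\le\lambda\|a_1\|\cdots\|a_N\|\tag{3.1}$$

for all vectors $a_i$. In particular, $M^{-N/2}\|\mathcal T\|\le\lambda\le\|\mathcal T\|$.

The tensors of main interest are

$$\mathcal T=\sum_{j=1}^K\kappa_jh_j^{\circ N},\qquad N\ge4\text{ even},\quad\text{all }\kappa_j\text{ of the same sign}.\tag{3.2}$$

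The S-HOPM replaces $u$ by $\nabla g(u)/\|\nabla g(u)\|$. The usual ways of starting it can fail on this class.

*Example* 1. Let $P=I-e_1e_1^T$ and $g(u)=\|Pu\|^4+bu_1^4$, where $1<b<\sqrt{(M+1)/3}$. Then $\lambda=b$. The tensor has the form (3.2), because $3\|w\|^4=\mathbb E(\zeta^Tw)^4+2\sum_iw_i^4$ for a uniformly random sign vector $\zeta$.

The square unfolding has dominant eigenvalue $(M+1)/3$, with eigenvector $\operatorname{vec}P$. The 1-mode unfolding satisfies $T_{(1)}T_{(1)}^T=\frac{M+1}3P+b^2e_1e_1^T$. The initializations of [13] and [8] are therefore both orthogonal to $e_1$, and they are fixed points with $g=1$.

One iteration sends the ratio $\vartheta=|u_1|/\|Pu\|$ to $b\vartheta^3$. Hence $g$ tends to $1$ unless the initial vector has $u_1^2\ge1/(1+b)$. By the spherical cap bound [2], a random start satisfies this with probability at most $2e^{-M/(2+2b)}$. For fixed $b$, exponentially many restarts in $M$ are needed.

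Our main result applies to all supersymmetric tensors. It is proved in sections 5–7.

**Theorem 1** (approximation with error $\varepsilon\tau_R$). *There is a deterministic algorithm that, given a nonzero real supersymmetric tensor $\mathcal T$ of order $N$, an integer $1\le R\le M$, and $0<\varepsilon\le1/2$, returns a unit vector $u$ with*

$$|g(u)|\ge\lambda-\varepsilon\,\tau_R(\mathcal T).$$

*It uses at most $\exp\big(C_N\sqrt R\,\varepsilon^{-24}\log^7(M/\varepsilon)\big)$ operations.*

## 4. Properties of the norm $\tau_R$

For the tensors (3.2), the error in Theorem 1 is a relative error. Part (i) of the next theorem is a form of the classical tensorization of hypercontractive norms [6, 4]. Frobenius estimates related to (ii) are used in [10].

**Theorem 2** (source cumulants of one sign). *Let $\mathcal T\ne0$ be as in (3.2), and put $s=(\|\mathcal T\|/\lambda)^{2/N}$. Then*

(i) $\tau_M(\mathcal T)=\lambda$;

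(ii) $1\le s\le\min\{\sqrt M,K^{1/N}\}$;

(iii) $\tau_R(\mathcal T)\le2^{N/2}\lambda$ *whenever* $s^2\le R\le M$.

*Proof.* After a change of sign, $\mathcal T=\sum_ja_j^{\circ N}$. For symmetric $X$, define the seminorm

$$\nu(X)=\Big(\sum_{i,j}(a_i^TXa_j)^N\Big)^{1/N}.$$

With $X_n=B_nB_n^T$, Hölder's inequality gives

$$\|\mathcal T[B_1,\dots,B_N]\|^2=\sum_{i,j}\prod_{n=1}^Na_i^TX_na_j\le\prod_{n=1}^N\nu(X_n).\tag{4.1}$$

Let $X=\sum_lx_lu_lu_l^T$ be an eigenvalue decomposition. Then $\|Xa_i\|^2=\sum_lx_l^2(a_i^Tu_l)^2$, and Minkowski's inequality in $\ell_{N/2}$ yields

$$\Big(\sum_i\|Xa_i\|^N\Big)^{2/N}\le\sum_lx_l^2g(u_l)^{2/N}\le\lambda^{2/N}\|X\|_F^2.$$

Since $\nu(X)^N=\sum_ig(Xa_i)\le\lambda\sum_i\|Xa_i\|^N$, we obtain

$$\nu(X)\le\lambda^{2/N}\|X\|_F.\tag{4.2}$$

As $\|BB^T\|_F=\|B\|_{(M)}^2$, inequalities (4.1) and (4.2) give $\tau_M\le\lambda$. The reverse inequality follows from (P3). This proves (i).

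We have $\nu(I)=\|\mathcal T\|^{2/N}$, so (4.2) gives $s\le\sqrt M$. Also, $\|a_i\|^{2N}\le g(a_i)\le\lambda\|a_i\|^N$. Thus $\|a_i\|^N\le\lambda$ and $\|\mathcal T\|^2=\sum_ig(a_i)\le K\lambda^2$. Together with $\lambda\le\|\mathcal T\|$, this proves (ii).

For (iii), split the eigenvalue decomposition of $BB^T$ as $X'+X''$, where $X'$ retains the $R$ largest eigenvalues. Then $\|X'\|_F=\|B\|_{(R)}^2$ and $\|X''\|_2\le\|X'\|_F/\sqrt R$. With $Y=(X'')^{1/2}$,

$$\nu(X'')=\|\mathcal T[Y,\dots,Y]\|^{2/N}\le\|X''\|_2\|\mathcal T\|^{2/N}\le\lambda^{2/N}\|X'\|_F.$$

Adding (4.2) for $X'$ gives $\nu(BB^T)\le2\lambda^{2/N}\|B\|_{(R)}^2$. Now apply (4.1). □

**Corollary 1** (approximation scheme). *Let $\mathcal T\ne0$ be as in (3.2), and let $0<\varepsilon\le1/2$. From $\mathcal T$ and $\varepsilon$ alone, a unit vector $u$ with $|g(u)|\ge(1-\varepsilon)\lambda$ can be computed deterministically in*

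$$\exp\big(C_N\min\{\sqrt M,K^{1/N}\}\,\varepsilon^{-24}\log^7(M/\varepsilon)\big)$$

*operations. Every S-HOPM iterate started from $u$ satisfies the same inequality.*

*Proof.* Apply Theorem 1 with accuracy $2^{-N/2}\varepsilon$ and $R=\min\{2^i,M\}$, for $i=0,1,\dots$. Stop when $R=M$ or the output satisfies $R\,|g(u)|^{4/N}\ge\|\mathcal T\|^{4/N}$. In either case $R\ge s^2$, so Theorem 2(iii) gives the accuracy.

If $R\ge2s^2$, the output has $|g(u)|\ge\lambda/2$ and passes the stopping test. Hence the last $R$ is at most $4s^2$, and Theorem 2(ii) gives the operation count. The final assertion is the monotonicity of $|g|$ under the S-HOPM for convex or concave $g$, shown in the proof of [13, Theorem 4]. □

For a $K\times M$ matrix $A$ with rows $a_j^T$, the tensor $\sum_ja_j^{\circ N}$ can be formed in $O(KM^N)$ operations. For even $N$, its value $\lambda$ is $\max_{\|u\|=1}\|Au\|_N^N$. Corollary 1 is thus an approximation scheme for the $2\to N$ norm of an arbitrary real matrix.

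**Corollary 2** (other tensors). *Within the operation count of Theorem 1 for $R=M$, one can find a unit vector $u$ satisfying the following bounds.*

(i) *If $\mathcal T$ is the fourth-order cumulant tensor of a random vector with zero mean, identity covariance, and finite fourth moments, then $|g(u)|\ge\lambda-\varepsilon(1+\lambda)$.*

(ii) *If $\mathcal T$ is supersymmetric with nonnegative entries, then $|g(u)|\ge(1-\varepsilon)\lambda$.*

(iii) *If $\mathcal T$ is supersymmetric and $T$ is any of its matrix unfoldings, then $|g(u)|\ge\lambda-\varepsilon\|T\|_2$.*

*Proof.* We bound $\tau_M$ in each case.

For (iii), the corresponding unfolding of $\mathcal T[B_1,\dots,B_N]$ is $X^TTY$, where $X$ and $Y$ are Kronecker products of the $B_n$. The Schatten 4-norm is multiplicative under Kronecker products. Hölder's inequality for Schatten norms therefore gives $\tau_M(\mathcal T)\le\|T\|_2$. The same argument gives $\tau_M(I)\le1$.

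For (i), call the random vector $y$. Then $\mathcal T=\mathbb E\,y^{\circ4}-3\operatorname{Sym}(I\circ I)$. The proof of Theorem 2(i), with expectations in place of sums, gives

$$\tau_M(\mathbb E\,y^{\circ4})=\max_{\|u\|=1}\mathbb E(u^Ty)^4\le\lambda+3.$$

By (P1) and (P2), $\tau_M(\mathcal T)\le\lambda+6$. Use Theorem 1 with $\varepsilon/6$.

For (ii), we use the multiplicativity known for nonnegative tensors [17]. With $X_n=B_nB_n^T$ and multi-indices $i,j$,

$$\|\mathcal T[B_1,\dots,B_N]\|^2=\sum_i\mathcal T_i\sum_j\mathcal T_j\prod_n(X_n)_{i_nj_n}.$$

Let $c_n$ be the vector of row norms of $X_n$. Apply (3.1) to the inner sum and then, using $\mathcal T_i\ge0$, to the outer sum. The expression is at most $\lambda\,\mathcal T[c_1,\dots,c_N]\le\lambda^2\prod_n\|X_n\|_F$. Thus $\tau_M(\mathcal T)\le\lambda$. □

Part (iii) is the type of guarantee obtained for separable states in [12], by a different method and with a better dependence on $\varepsilon$.

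## 5. A filtered Newton map

In this section and the next, $\varphi$ is a polynomial on $\mathbb R^M$ of degree at most $2N$, $v$ is a vector, and $\Gamma>0$. Put

$$r(y)=\frac{\nabla\varphi(y)-v}{\Gamma},\qquad J(y)=I-r'(y),$$

where $r'$ is the Jacobian matrix. It is symmetric.

**Definition 4** (admissible point). *A point $x$ is admissible if*

$$\|x\|\le2,\qquad r(x)=0,\qquad0\preceq J(x)\preceq I,\qquad\tau_R(\nabla^q\varphi(x))\le\Gamma\quad\text{for all }q\ge3.$$

*When $x$ is fixed, $J$ without an argument means $J(x)$.*

**5.1. Construction.** The construction does not use $x$. Let $\ell,p$ be positive integers and $L=2\ell$. Define

$$\Psi(y)=\sum_{i=0}^{L-1}J(y)^i,\qquad Q(y,d)=r(y)-r(y+d)+r'(y+d)d.$$

The matrix $\Psi$ is a truncated inverse of $r'$, in the sense that

$$\Psi(y)r'(y)=I-J(y)^L.\tag{5.1}$$

Consider the following equation for $d$, with a scalar parameter $t$:

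$$d=\Psi(y+d)\big(Q(y,d)-t\,r(y)\big).\tag{5.2}$$

Every monomial on the right contains either $t$ or at least two factors from $d$. Comparing powers of $t$ therefore determines a unique formal solution $d=\sum_{i\ge1}t^id_i(y)$. Its coefficients are polynomial maps, and the first is the approximate Newton step $d_1=-\Psi r$. Set

$$F(y)=y+\sum_{i=1}^pd_i(y).\tag{5.3}$$

The right side of (5.2) has degree at most $2NL$ in $y$. A contribution to $d_i$ either contains $t$ and factors whose indices sum to $i-1$, or contains at least two factors whose indices sum to $i$. Induction gives $\deg d_i\le(2i-1)2NL$. Thus

$$\deg F\le D:=4NLp.$$

**5.2. Expansion at an admissible point.** The essential feature of the next estimate is that its first term is proportional to $\|J^L\|_F$. No lower bound on the Hessian is required.

**Theorem 3** (expansion of $F$). *Let $x$ be admissible, and let $\rho>0$ satisfy $\eta:=\rho R^{1/4}\le1/(100L^2)$. Write*

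$$F(x+\xi)=x+J^L\xi+\sum_jG_j\xi^{\otimes j}.$$

*Then*

$$\sum_j\rho^j\|G_j\|_F\le20L\eta\,\rho\|J^L\|_F+2^{-p}\sqrt M.\tag{5.4}$$

*Proof. Step 1: a space of power series.* For a matrix $X$ with $M$ rows, put

$$\|X\|_\sharp=\sup_{P\ne0}\frac{\|P^TX\|_F}{\|P\|_{(R)}}.$$

Then

$$\|X\|_{(R)}\le\|X\|_\sharp\le\|X\|_F\le\sqrt M\,\|X\|_{(R)},$$

where the first inequality follows by taking $P=X$. For a formal series $A=\sum_jA_j\xi^{\otimes j}$, define

$$|A|=\sum_j\rho^j\|A_j\|_{(R)},\qquad|A|_\sharp=\sum_j\rho^j\|A_j\|_\sharp,\qquad|A|_F=\sum_j\rho^j\|A_j\|_F.$$

These are equivalent norms on a Banach space $V$. Multiplication by $J$ increases none of them. The series $\xi$ itself has $|\xi|=\eta$. For a constant $M\times M$ matrix $P$,

$$|P^TA|_F\le\|P\|_{(R)}|A|_\sharp.\tag{5.5}$$

A tensor $\mathcal S$ of order $q+1$ acts on $q$ series by formal multiplication, and

$$|\mathcal S(A^{(1)},\dots,A^{(q)})|_\sharp\le\tau_R(\mathcal S)\,|A^{(1)}|\cdots|A^{(q)}|.\tag{5.6}$$

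To see this, let $S_{(1)}$ be the 1-mode unfolding of $\mathcal S$. The coefficient of degree $j$ on the left is

$$\sum_{j_1+\dots+j_q=j}S_{(1)}\big(A^{(1)}_{j_1}\otimes\cdots\otimes A^{(q)}_{j_q}\big)\Pi_j.$$

After multiplication by $P^T$, each summand has Frobenius norm at most $\|\mathcal S[P,A^{(1)}_{j_1},\dots,A^{(q)}_{j_q}]\|$. Definition 2 and summation over the degrees give (5.6).

*Step 2: estimates for $r$.* Regard $r$ as a polynomial map on $V$. By admissibility,

$$r(x+e)=(I-J)e+\sum_{q\ge2}\frac1{q!}\mathcal S_q(e,\dots,e),\qquad\tau_R(\mathcal S_q)\le1.$$

For $|e|\le1/2$, inequality (5.6) gives

$$|r''(x+e)(a,b)|_\sharp\le\exp(|e|)\,|a||b|\le2|a||b|.$$

The derivative of $Q(y,d)$ with respect to $d$ is $b\mapsto r''(y+d)(b,d)$, and $Q(y,0)=0$. Integration along segments now gives

$$\begin{aligned}
|r(x+e)|&\le|e|+|e|^2,\\
|(J(z)-J(z'))a|_\sharp&\le2|z-z'|\,|a|,\\
|Q(y,d)|_\sharp&\le|d|^2,\\
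|Q(y,d)-Q(y,d')|&\le2\max\{|d|,|d'|\}\,|d-d'|,
\end{aligned}\tag{5.7}$$

provided that $x+e,z,z',y,y+d,y+d'$ are all within distance $1/2$ of $x$.

Suppose that $|z-x|\le9L\eta$. In both $|\cdot|$ and $|\cdot|_\sharp$, the operator $J(z)$ has norm at most $1+18L\eta$. A product of at most $L$ such operators has norm at most $\exp(18L^2\eta)<2$. Hence $\Psi(z)$ has norm at most $2L$ in both norms. By telescoping the powers, $z\mapsto\Psi(z)$ is Lipschitz on this ball with constant $2L^2$, in the operator norm induced by $|\cdot|$.

*Step 3: solution of* (5.2). Adjoin the variable $t$, and give $\sum_it^iA^{[i]}$ the norm $\sum_i2^i|A^{[i]}|$, and likewise for $|\cdot|_\sharp$. Inequality (5.6), and hence all of Step 2, holds in this larger Banach space.

Take $y=x+\xi$. Consider the closed set of series $d$ that are divisible by $t$ and have $|d|\le8L\eta$. On this set, $|y+d-x|\le9L\eta$ and

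$$|Q(y,d)-t\,r(y)|\le64L^2\eta^2+2(\eta+\eta^2)\le4\eta.$$

The right side of (5.2) therefore maps the set into itself. Its Lipschitz constant is at most

$$2L^2\cdot4\eta+2L\cdot16L\eta=40L^2\eta<1.$$

It has a fixed point, whose coefficients must be the $d_i(x+\xi)$ by uniqueness of the formal solution. Thus

$$\sum_{i\ge1}2^i|d_i(x+\xi)|\le8L\eta\le1.$$

We may now set $t=1$. Let $d=\sum_id_i(x+\xi)$, $e=\xi+d$, and $z=x+e$. These belong to $V$, and

$$|e|\le9L\eta,\qquad|F(x+\xi)-z|_F\le2^{-p}\sqrt M.\tag{5.8}$$

Since $r(x)=0$, equation (5.2) becomes

$$e-\xi=\Psi(z)\big(r'(z)d-r(z)\big)=\Psi(z)\big(Q(x,e)-r'(z)\xi\big).$$

By (5.1), this is

$$e=J(z)^L\xi+\Psi(z)Q(x,e).\tag{5.9}$$

*Step 4: the relative estimate.* Put $\omega=|e|$ and $\mu=|J^\ell\xi|=\rho\|J^\ell\|_{(R)}\le\eta$. Let

$$\Delta=J(z)^\ell-J^\ell=\sum_{i=0}^{\ell-1}J^i\,(J(z)-J)\,J(z)^{\ell-1-i}.$$

Step 2 gives $|\Delta a|_\sharp\le2L\omega|a|$. Expanding $J(z)^L=(J^\ell+\Delta)^2$ in (5.9), we find

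$$e=J^L\xi+J^\ell\Delta\xi+b,\qquad b=\Delta J^\ell\xi+\Delta^2\xi+\Psi(z)Q(x,e).$$

The last two terms of $e$ are controlled by

$$|\Delta\xi|_\sharp\le2L\omega\eta,\qquad|b|_\sharp\le2L\omega\mu+4L^2\omega^2\eta+2L\omega^2\le2L\omega\mu+3L\omega^2.$$

Using $\omega\le9L\eta$, we deduce

$$\omega\le\mu+\omega(4L\eta+27L^2\eta)\le\mu+\omega/2.$$

So $\omega\le2\mu$, and consequently $|\Delta\xi|_\sharp\le4L\mu\eta$ and $|b|_\sharp\le16L\mu^2$.

Apply (5.5) with $P=J^\ell$ and with $P=I$, whose norms are $\mu/\rho$ and $\eta/\rho$. This gives

$$|e-J^L\xi|_F\le\frac\mu\rho\,4L\mu\eta+\frac\eta\rho\,16L\mu^2=\frac{20L\eta\mu^2}{\rho}.$$

Finally, $\mu^2\le\rho^2(\operatorname{tr}J^{4\ell})^{1/2}=\rho^2\|J^L\|_F$. Combining this with (5.8) proves (5.4). □

## 6. Evaluation on a finite set

Fix a multiset $U\subset\{-1,1\}^M$ of size $M^{O(1)}$ under whose uniform distribution any four coordinates are independent uniform signs. Such a multiset can be constructed in polynomial time [1]. Let $Y=4U$.

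**Theorem 4** (sampling). *For every $x$ with $\|x\|\le2$, there is a distribution on $Y$ with mean $x$ and covariance $C$ satisfying $8I\preceq C\preceq24I$.*

*Proof.* Let $x_0=x/4$. Give $\zeta\in U$ the following density with respect to the uniform distribution:

$$\pi(\zeta)=\big(\tfrac12+\zeta^Tx_0\big)^2+\tfrac34-\|x_0\|^2\ge\tfrac12.$$

With $\mathbb E_U$ denoting the uniform average, $\mathbb E_U\pi=1$ and $\mathbb E_U\pi\zeta=x_0$. For a unit vector $w$,

$$\mathbb E_U\pi(\zeta)(\zeta^Tw)^2=1-\|x_0\|^2+\mathbb E_U(\zeta^Tx_0)^2(\zeta^Tw)^2\le1+2\|x_0\|^2\le\tfrac32.$$

Here we used the Cauchy–Schwarz inequality and $\mathbb E_U(\zeta^Ta)^4\le3\|a\|^4$. Thus $4\zeta$ has mean $x$ and $C\preceq24I$. Since $\pi\ge1/2$, we also have $w^TCw\ge\frac12\mathbb E_U((4\zeta-x)^Tw)^2\ge8$. □

Given $0<\gamma\le1$, choose

$$\begin{gathered}
L=2\Big\lceil\frac{24\log M}\gamma\Big\rceil,\qquad p=\Big\lceil\log_2\frac{16\sqrt M}{\gamma^2}\Big\rceil,\qquad D=4NLp,\\
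\eta_0=\min\Big\{\frac1{100L^2},\frac\gamma{300L\sqrt D}\Big\},\qquad k=\Big\lceil\frac{24D\sqrt R}{\eta_0^2}\Big\rceil.
\end{gathered}\tag{6.1}$$

With $F$ from (5.3), which depends on $v$, define the finite set

$$Z(v)=\{\widehat F(y_1,\dots,y_k):y_1,\dots,y_k\in Y\}.\tag{6.2}$$

**Theorem 5** (a nearby point or a flat direction). *If $x$ is admissible, then at least one of the following holds.*

(i) *Some $z\in Z(v)$ satisfies $\|z-x\|\le\gamma$.*

(ii) *There are distinct $z,z'\in Z(v)$ such that $w=(z-z')/\|z-z'\|$ satisfies $w^T\nabla^2\varphi(x)w\le\Gamma\gamma$.*

*Proof.* Draw $y_1,\dots,y_k$ independently from the distribution in Theorem 4. For a random vector $a$, write $\langle a\rangle=(\mathbb E\|a\|^2)^{1/2}$. Put $\bar\xi=k^{-1}\sum_i(y_i-x)$. By (2.1),

$$z:=\widehat F(y_1,\dots,y_k)=x+J^L\bar\xi+f,$$

where $f$ is the right side of (2.1) with $G_j$ in place of $F_j$.

Terms of $f$ with different index sets are orthogonal in mean square, as in the theory of U-statistics [9]. Since $\binom kj\ge(k/D)^j$ for $j\le D$,

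$$\langle f\rangle^2=\sum_j\binom kj^{-1}\operatorname{tr}(G_jC^{\otimes j}G_j^T)\le\sum_j\rho^{2j}\|G_j\|_F^2,\qquad\rho=\sqrt{24D/k}.$$

This $\rho$ satisfies $\rho R^{1/4}\le\eta_0$, so Theorem 3 applies. Let $m=\|J^L\|_F^2$ and $\alpha=\langle J^L\bar\xi\rangle$. Then

$$8m/k\le\alpha^2\le24m/k,$$

and in particular $\rho\sqrt m\le\alpha\sqrt{3D}$. From (5.4) and (6.1),

$$\langle f\rangle\le20L\eta_0\sqrt{3D}\,\alpha+\frac{\gamma^2}{16}\le\frac{\gamma\alpha}8+\frac{\gamma^2}{16}.$$

If $\alpha\le\gamma/2$, then $\langle z-x\rangle\le\gamma$, and some outcome satisfies (i).

Suppose that $\alpha>\gamma/2$. Then $\langle f\rangle\le\gamma\alpha/4$ and $m\ge k\gamma^2/96\ge1$. Set $a=(\log M)/(2L)$, so that $1/(2L)\le a\le\gamma/96$. Consider an eigenvalue $1-b$ of $J$. If $b\le a$, then $b(1-b)^{2L}\le a(1-b)^{2L}$. If $b>a$, then

$$b(1-b)^{2L}\le be^{-2Lb}\le ae^{-2La}=a/M.$$

Summing over the eigenvalues gives $\operatorname{tr}\big(J^{2L}(I-J)\big)\le a(m+1)\le2am$. Therefore

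$$\big\langle(I-J)^{1/2}J^L\bar\xi\big\rangle^2\le48am/k\le6a\alpha^2\le\gamma\alpha^2/16.$$

Let $z'$ be an independent copy of $z$, with remainder $f'$. Since $\bar\xi$ has mean zero and $\langle f-f'\rangle\le\sqrt2\,\langle f\rangle$, the triangle inequality gives

$$\langle z-z'\rangle\ge\tfrac34\sqrt2\,\alpha,\qquad\big\langle(I-J)^{1/2}(z-z')\big\rangle\le\tfrac12\sqrt{2\gamma}\,\alpha.$$

It follows that

$$\mathbb E\big[\gamma\|z-z'\|^2-(z-z')^T(I-J)(z-z')\big]>0.$$

The bracket is positive for some outcome, necessarily with $z\ne z'$. As $\nabla^2\varphi(x)=\Gamma(I-J)$, this outcome satisfies (ii). □

Randomness is used only in the proof. The set $Z(v)$ is obtained by enumeration and does not depend on $x$.

## 7. The initialization

We first treat tensors normalized so that

$$1\le\lambda=\max_{\|u\|=1}g(u)\le2,\qquad\tau_R(\mathcal T)\le2/\varepsilon.\tag{7.1}$$

The constrained problem is replaced by the minimization of

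$$\varphi(x)=\|x\|^2+8(g(x)-1)^2$$

over $\mathbb R^M$. Denote its minimum by $\varphi_*$. If $u_*$ maximizes $g$ on the unit sphere, then $\varphi_*\le\varphi(\lambda^{-1/N}u_*)\le1$. Put

$$\Gamma=40\,(2N)!\,9^N\varepsilon^{-2},\qquad\gamma=\frac{\varepsilon}{6N\Gamma},\qquad\beta=2\Gamma\gamma=\frac{\varepsilon}{3N}.$$

The form $g^2$ has coefficient tensor $\operatorname{Sym}(\mathcal T\circ\mathcal T)$. By (P3), a form of degree $n$ with supersymmetric coefficient tensor $\mathcal S$ has, on $\|x\|\le3$, derivatives of $\tau_R$-norm at most $n!\,3^n\tau_R(\mathcal S)$. Together with (P1), (P2), and (7.1), this gives

$$\|\nabla\varphi(x)\|\le\Gamma,\qquad\|\nabla^2\varphi(x)\|_2\le\Gamma,\qquad\tau_R(\nabla^q\varphi(x))\le\Gamma\quad(q\ge3)\tag{7.2}$$

for $\|x\|\le3$. The term $\|x\|^2$ contributes only to the first two bounds.

**Algorithm 1.** Initialization by filtered polar forms.

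> *Initialization:* $S_0=\{0\}$ and $n=\lfloor6/\gamma^2\rfloor$. Choose the parameters by (6.1).
>
> *Iteration:* for $i=0,1,\dots,n$, compute $Z(v)$ for all $v\in S_i$ and put
> $$S_{i+1}=\Big\{v+\beta\gamma\frac{z-z'}{\|z-z'\|}:\ v\in S_i,\ \ z,z'\in Z(v),\ \ z\ne z'\Big\}.$$
>
> *Output:* a vector $u$ with the largest $|g(u)|$ among $e_1$ and the normalized nonzero elements of all the sets $Z(v)$.

**Theorem 6** (bound on the initial value). *Under (7.1), the output of Algorithm 1 satisfies $|g(u)|\ge(1-\varepsilon)\lambda$.*

*Proof.* We use a potential of the Moreau envelope type [14]. Let $W(v)=\min_x\Phi(x,v)$, where

$$\Phi(x,v)=\varphi(x)-v^Tx+\frac{\|v\|^2}{2\beta}=\varphi(x)-\frac\beta2\|x\|^2+\frac{\|v-\beta x\|^2}{2\beta}.\tag{7.3}$$

The minimum exists because $\varphi(x)\ge\|x\|^2$. Note that $W(0)=\varphi_*$.

Suppose that $v\in S_i$ and $W(v)\le\varphi_*$, and let $x$ minimize $\Phi(\cdot,v)$. The last expression in (7.3) gives $(1-\beta/2)\|x\|^2\le1$, so $\|x\|^2\le2$. It also gives

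$$\varphi_*-\beta\le\varphi(x)-\beta\le W(v)\le\varphi_*.\tag{7.4}$$

Minimality implies $\nabla\varphi(x)=v$ and $\nabla^2\varphi(x)\succeq0$. By (7.2), $x$ is admissible, and Theorem 5 applies.

Suppose that alternative (ii) holds. Interchanging $z$ and $z'$ if necessary, we may assume $w^T(\nabla\varphi(x)-\beta x)\le0$. Put $x'=x+\gamma w$ and $v'=v+\beta\gamma w\in S_{i+1}$. Then $v'-\beta x'=v-\beta x$. Taylor's theorem, with (7.2) and (P3), yields

$$W(v')\le\Phi(x',v')\le W(v)+\frac{\gamma^2}2(\Gamma\gamma-\beta)+\frac{\Gamma\gamma^3}6=W(v)-\frac{\Gamma\gamma^3}3.$$

By (7.4), a sequence of such steps starting at $v=0$ has length at most $3\beta/(\Gamma\gamma^3)=6/\gamma^2$. Alternative (i) therefore holds at some stage $i\le n$. By (7.2) and (7.4), the algorithm then computes a point $z$ with

$$\varphi(z)\le\varphi(x)+\Gamma\gamma\le\varphi_*+\frac\varepsilon{2N}.$$

It remains to return to the sphere. Since $\varphi(z)\le2$, we have $1/2\le g(z)\le2\|z\|^N$, and hence $\|z\|^2\ge1/4$. Let $u=z/\|z\|$ and $z_*=(g(z)/\lambda)^{1/N}u_*$. Then $g(z_*)=g(z)$, so

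$$\frac\varepsilon{2N}\ge\varphi(z)-\varphi(z_*)=\|z\|^2\Big(1-\big(g(u)/\lambda\big)^{2/N}\Big).$$

Thus $g(u)/\lambda\ge(1-2\varepsilon/N)^{N/2}\ge1-\varepsilon$. □

*Proof of Theorem* 1. Run Algorithm 1 on each of the tensors

$$\pm2^i\,\mathcal T/\|\mathcal T\|,\qquad0\le i\le\lceil(N/2)\log_2M\rceil,$$

and return the output with the largest $|g(u)|$ for the original tensor. If $\tau_R(\mathcal T)>\lambda/\varepsilon$, the asserted inequality is trivial. Otherwise, the bounds following (3.1) show that one of these tensors satisfies (7.1). Theorem 6 then gives

$$|g(u)|\ge(1-\varepsilon)\lambda\ge\lambda-\varepsilon\tau_R(\mathcal T).$$

For the operation count, let $\Lambda=\log(M/\gamma)$, and let implied constants depend on $N$. From (6.1),

$$L=O(\Lambda/\gamma),\qquad D=O(\Lambda^2/\gamma),\qquad k=O(\sqrt R\,\Lambda^6\gamma^{-6}).$$

The coefficients of $F$ are found from (5.2) by polynomial arithmetic in $M^{O(D)}$ operations. One evaluation of (2.1) with $x=0$ costs $(Mk)^{O(D)}$. Since $k\ge D^2$, computing one set $Z(v)$ and all its pairwise differences costs $M^{O(k)}$. The iteration has depth $O(\gamma^{-2})$, so the total is

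$$M^{O(k/\gamma^2)}=\exp\big(O(\sqrt R\,\Lambda^7\gamma^{-8})\big).$$

As $\gamma$ is a constant multiple of $\varepsilon^3$, this is the stated bound. □

## 8. Conclusions

For even-order cumulant tensors with source cumulants of one sign, the S-HOPM can be initialized within any fixed relative error of the global optimum in $\exp(\tilde O(\min\{\sqrt M,K^{1/N}\}))$ operations. The initial vector also brackets the optimum, since $|g(u)|\le\lambda\le|g(u)|/(1-\varepsilon)$. The result concerns worst-case complexity. The constants and the powers of $1/\varepsilon$ have not been optimized, and Algorithm 1 is not intended as a practical method. We prove no matching lower bound.

The property that permits the saving is $\tau_M(\mathcal T)=\lambda$. Convexity alone cannot make the problem essentially easier: for any quartic form, $g(u)+3\lambda\|u\|^4$ is convex, so an approximation scheme for all convex quartics would give one for all quartics. An intermediate class, for which the a priori bounds of [13] were stated, consists of the fourth-order tensors with a semidefinite square unfolding $T$. For these, Corollary 2 gives the additive error $\varepsilon\|T\|_2$. Whether relative error $\varepsilon$ is attainable in subexponential time on this whole class is left open.

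## REFERENCES

[1] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986), pp. 567–583.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, Cambridge, 1997, pp. 1–58.

[3] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[4] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, *Hypercontractivity, sum-of-squares proofs, and their applications*, in Proc. 44th ACM Symposium on Theory of Computing, 2012.

[5] B. Barak, P. K. Kothari, and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, in Proc. 49th ACM Symposium on Theory of Computing, 2017.

[6] W. Beckner, *Inequalities in Fourier analysis*, Ann. of Math., 102 (1975), pp. 159–182.

[7] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Weak decoupling, polynomial folds, and approximate optimization over the sphere*, in Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.

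[8] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[9] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948), pp. 293–325.

[10] S. B. Hopkins and S. Tiegel, *Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications*, preprint, arXiv:2605.25303, 2026.

[11] F. G. Jeronimo, P. Wu, and H. Xu, *An argmax principle for sum-of-squares relaxations on the sphere*, preprint, arXiv:2608.02594, 2026.

[12] F. G. Jeronimo, P. Wu, and H. Xu, *Optimal quantum de Finetti theorems via argmax rounding*, preprint, arXiv:2608.02590, 2026.

[13] E. Kofidis and P. A. Regalia, *On the best rank-1 approximation of higher-order supersymmetric tensors*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 863–884.

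[14] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[15] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5, École Polytechnique, Palaiseau, 1981.

[16] L. Ramshaw, *Blossoms are polar forms*, Comput. Aided Geom. Design, 6 (1989), pp. 323–358.

[17] H. Zhu, L. Chen, and M. Hayashi, *Additivity and non-additivity of multipartite entanglement measures*, New J. Phys., 12 (2010), 083002.
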